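# The Dimension That Structure-Aware Attention Needs to Rank Subgraphs by Edit Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

The Structure-Aware Transformer computes attention from vector representations of rooted subgraphs, so that a node can favor nodes whose surroundings resemble its own. We determine what this costs when resemblance is measured by edge edit distance between unlabeled subgraphs with at most $s$ edges. Recognizing exact copies takes two dimensions. In contrast, a head that must always prefer subgraphs within $r$ edits to subgraphs more than $R$ edits away needs dimension $(s/R)^{\Omega(r)}$, provided that $2\le r\le R$ and $s/R$ exceeds an absolute constant. This holds for every structure extractor, with real weights of any size. An extractor based on edge deletion, which is not computationally efficient, achieves dimension $(s/R)^{O(r)}s\log s$. For large $s$, the optimal dimension is thus $s^{\Theta(r)}$ when $R\le s^{0.99}$. We also show that it is $2^{\Theta(s/c)}$ for ranking within a factor $2\le c\le s/\log s$. If the hop radius is at least a constant times $\log s$, the hard subgraphs can have bounded degree and be separated by the Weisfeiler–Lehman test. A weaker lower bound covers the average of several heads with bounded logits. All results concern attention weights rather than network outputs.

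## 1 Introduction

Self-attention compares nodes through inner products. Chen, O'Bray and Borgwardt (2022) proposed to make this comparison structural. Their Structure-Aware Transformer (SAT) starts from an arbitrary kernel on rooted subgraphs. It then specializes to kernels obtained by mapping each subgraph to a vector with a *structure extractor* and applying dot-product attention. They argue in their Section 4.3 that these vectors can be designed to reflect how alike two neighborhoods are, which positional encodings need not do.

Two theorems support the design. The first bounds the distance between attention outputs in terms of distances between extracted vectors. The second shows that, under distinctness assumptions, different extracted vectors can be given different outputs. Both take the vectors as given. Neither says whether any choice of vectors makes a node attend to *similar* subgraphs, as opposed to identical ones.

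One might expect a better extractor to be all that is needed. If nodes had shared identities, the number of differing edges would be a Hamming distance. Testing whether a Hamming distance is at most $r$ takes only $2^{O(r)}$ dimensions, whatever the length of the inputs (Göös et al., 2025). We show that the situation changes completely for subgraphs taken up to isomorphism.

**Contribution.** We ask for a weak form of structural similarity: a subgraph at small edit distance should get more attention than one at large edit distance. For subgraphs with at most $s$ edges, we obtain the following.

- One head that separates distance at most $r$ from distance above $R$ needs dimension $(s/R)^{\Omega(r)}$, for $2\le r\le R$ and $s/R$ above a constant. To separate them by a factor of two in weight, it also needs query–key norm $(s/R)^{\Omega(r)}$ in any dimension (Theorem 1).
- An extractor based on edge deletion matches both bounds up to the constant in the exponent and, for the dimension, a factor $s\log s$ (Theorem 2).
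- For ranking at all scales within a factor $2\le c\le s/\log s$, the optimal dimension is $2^{\Theta(s/c)}$. The best factor available in polynomial dimension is therefore of order $s/\log s$ (Theorem 3).
- Averaging a constant number of heads with polynomially bounded logits still requires dimension $2^{\Omega(s/\log s)}$ to separate, by a factor of two in weight, two suitable distances that are both linear in $s$ (Theorem 4).

Sections 2 and 3 cover earlier work and definitions. Section 4 states the results, and Section 5 describes the example behind the lower bounds.

## 2 Related Work

**Dimension of attention and retrieval.** Amsel et al. (2024) show that low-rank heads struggle with nearest-neighbor search on the sphere. Weller et al. (2025) bound the dimension needed to realize prescribed retrieval sets. Jayaram et al. (2026) prove dimension lower bounds for approximating a similarity between point clouds by one inner product. Our requirement is ordinal, leaves a large gap between near and far, and concerns isomorphism classes. We know of no earlier dimension lower bound for it.

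**Graph metrics.** Chuang and Jegelka (2022) and Sverdlov et al. (2024) relate GNN embeddings to metrics tailored to the Weisfeiler–Lehman (1-WL) test. Liu et al. (2026) embed the edit distance of cluster graphs. Bounds on metric distortion do not by themselves constrain attention, which uses different maps for queries and keys and needs only to preserve an order. In the other direction, the general-purpose embedding of Matoušek (1996) would put $(s\log s)/c$ in the exponent of the dimension. Theorem 3 has no such logarithm.

**Sources of our techniques.** The lower bound uses the isotropic position of Forster (2002), applied to partial matrices as in Razborov and Sherstov (2010) and to spectral gaps as in Alon et al. (2016). Quotients of the cube by codes were used as hard metric spaces by Khot and Naor (2006). Our parity gadgets are those of Cai et al. (1992). O'Donnell et al. (2014) and Dahan et al. (2026) use such gadgets for edit distance, on graphs that are hard to *distinguish*. Ours are easy to distinguish, because color refinement evaluates a circuit inside them, an idea from Grohe (1999). Expansion as a source of robust rigidity appears in Goldreich and Wigderson (2022).

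The upper bound combines edge dropping (Rong et al., 2020), the Bhattacharyya kernel (Jebara et al., 2004) and random projection (Arriaga and Vempala, 1999). The multi-head argument adapts the rational approximation method of Newman (1964) and Beigel et al. (1995).

## 3 Background

Graphs are finite, simple and unattributed. We write $\log$ for the base-2 logarithm and assume $s\ge2$. Implied constants are absolute unless stated otherwise.

### 3.1 Structure-Aware Attention

Fix a hop radius $k\ge1$. Let $S_G(v)$ be the subgraph of $G$ induced by the nodes within $k$ hops of $v$, rooted at $v$. Given a nonnegative kernel $\kappa$, structure-aware attention uses the weights

$$\alpha(v,u)=\frac{\kappa(S_G(v),S_G(u))}{\sum_w\kappa(S_G(v),S_G(w))}.$$

In SAT, the kernel value is $\exp(\langle \mathbf W_Q\varphi(v,G),\mathbf W_K\varphi(u,G)\rangle/\sqrt{d_{out}})$ for an extractor $\varphi$.

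We allow more. A *head of dimension $d$* on $G$ is any assignment of vectors $\mathbf q_v,\mathbf k_v\in\mathbb R^d$ to the nodes. Its logits are $\ell(v,u)=\langle\mathbf q_v,\mathbf k_u\rangle$, and $\alpha(v,\cdot)$ is their softmax. Its *norm* is $\max_v\|\mathbf q_v\|\cdot\max_u\|\mathbf k_u\|$. For SAT, $d=d_{out}$, and the norm is at most $C_\varphi^2\|\mathbf W_Q\|\|\mathbf W_K\|/\sqrt{d_{out}}$ if $\|\varphi\|\le C_\varphi$.

A head is *local* if $\mathbf q_v$ and $\mathbf k_v$ depend only on the isomorphism class of $S_G(v)$. A local head is realized in SAT by the extractor that concatenates the two vectors.

### 3.2 Structural Similarity

To compare rooted graphs $S$ and $S'$, pad them with isolated nodes. The *edit distance* $\mathrm{ed}(S,S')$ is the least number of node pairs that are adjacent in exactly one of the two graphs, over all root-preserving bijections. It satisfies the triangle inequality.

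Let $\mathcal S_s$ be the set of isomorphism classes of connected rooted graphs with at most $s$ edges. Distances in $\mathcal S_s$ are at most $2s$. Listing edges gives $|\mathcal S_s|\le(s+1)^{2s}$. We call $G$ *$s$-bounded* if every $S_G(v)$ lies in $\mathcal S_s$, and we abbreviate $\mathrm{ed}(S_G(v),S_G(u))$ to $\mathrm{ed}(v,u)$.

**Definition.** Attention weights on $G$ are *$(r,R)$-faithful* if, for all nodes $v,u,u'$,

$$\mathrm{ed}(v,u)\le r\ \text{ and }\ \mathrm{ed}(v,u')>R\quad\Longrightarrow\quad\alpha(v,u)>\alpha(v,u').$$

They are *strongly* $(r,R)$-faithful if the same hypothesis gives $\alpha(v,u)\ge2\alpha(v,u')$. They are *$c$-faithful* if $\alpha(v,u)>\alpha(v,u')$ whenever $\mathrm{ed}(v,u')>c\cdot\mathrm{ed}(v,u)$.

Placing the classes of $\mathcal S_s$ at distinct points of the unit circle gives a $(0,0)$-faithful head of dimension two. The difficulty comes entirely from tolerating edits.

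## 4 The Cost of Structural Similarity

All proofs are in the Appendix.

### 4.1 Lower Bound for Every Extractor

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Let $k\ge1$ and $2\le r\le R$ be integers, and suppose that $\rho:=s/R\ge C_0$. Then there is a graph $G^\star$, all of whose components have at most $s$ edges, such that:*

*(a) Every $(r,R)$-faithful head on $G^\star$ has dimension at least $\rho^{r/10}$.*

*(b) Every strongly $(r,R)$-faithful head on $G^\star$ has norm at least $\rho^{r/10}$.*

*(c) If a nonnegative positive semidefinite kernel with unit diagonal gives strongly $(r,R)$-faithful weights on $G^\star$, then $\alpha(v,u)\le\rho^{-r/10}\alpha(v,v)$ for some nodes with $\mathrm{ed}(v,u)\le r$.*

*These conclusions hold even if faithfulness is required only among a designated set of nodes, one per component. If $k\ge C_0\log s$, then $G^\star$ can be chosen with maximum degree at most $88$, and with the designated nodes pairwise separated by $k$ rounds of 1-WL.*

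Part (a) places no restriction on how the vectors are computed. It applies to any extractor, any positional encoding and any layer of a deep model. The graph $G^\star$ has $\rho^{O(R)}$ components. A local head that violates the bound in (a), however, already fails on a graph with three components, since the ratio $\alpha(v,u)/\alpha(v,u')$ depends only on three subgraphs.

Part (b) bounds the same product of weight norms that enters the stability constant of Chen et al. (2022). Part (c) addresses their suggestion to use a graph kernel instead: a normalized kernel that clearly prefers near to far subgraphs must give some near subgraphs almost no weight relative to exact copies.

The last sentence shows that expressivity is not the obstacle. A $k$-subtree extractor with injective aggregation (Xu et al., 2019) already tells all designated nodes apart.

### 4.2 A Matching Extractor

To match these bounds, we represent a subgraph by what remains after some of its edges are deleted. Two nearby subgraphs leave isomorphic remainders once the few edges on which they differ are gone. Two distant subgraphs never do, as long as few edges are deleted. No alignment between the subgraphs has to be chosen.

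**Theorem 2.** *Let $k\ge1$ and $1\le r\le R\le2s$ be integers, and put $\gamma=(R/(64s))^r$. There is a local head of dimension $O(\gamma^{-2}s\log s)$ and norm at most $3/\gamma$ that is strongly $(r,R)$-faithful on every $s$-bounded graph. If $R\ge8r$, there is also a nonnegative positive semidefinite kernel on $\mathcal S_s$ with unit diagonal that is at least $\gamma$ at distance at most $r$ and vanishes at distance above $R$.*

In the range of Theorem 1, the optimal norm is therefore $(s/R)^{\Theta(r)}$. So is the optimal dimension, up to a factor $s\log s$. For fixed $\eta>0$, large $s$ and $2\le r\le R\le s^{1-\eta}$, that factor is absorbed, and the optimal dimension is $s^{\Theta(r)}$ with constants depending on $\eta$. In this range, making the far subgraphs much farther changes only the constant in the exponent.

### 4.3 Ranking at All Scales

A similarity measure should not depend on a preset threshold. The scales can be combined without losing a logarithm in the exponent.

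**Theorem 3.** *Let $k\ge1$ and $2\le c\le s/(4C_0)$. On some $s$-bounded graph, every $c$-faithful head has dimension $2^{\Omega(s/c)}$. Conversely, there is a local head of dimension $2^{O(s/c)}s\log s$ that is $c$-faithful on every $s$-bounded graph.*

For $c\le s/\log s$, both bounds are $2^{\Theta(s/c)}$. The two-dimensional head that recognizes only exact copies is already $2s$-faithful. Polynomial dimension improves on this factor by $\Theta(\log s)$ and no more.

### 4.4 Several Heads

**Theorem 4.** *In the setting of Theorem 1, consider $H$ heads of dimension $d$ on $G^\star$, with all logits in $[-B,B]$ for some $B\ge1$. If the average of their attention weights is strongly $(r,R)$-faithful, then*

$$H\log^2(2H)\,\log(2B)\,\log(d+2)=\Omega(r\log\rho).$$

Take $R=\lfloor s/C_0\rfloor$, let $r$ be a fixed fraction of $R$, and let $B$ be polynomial in $s$. A constant number of heads then needs dimension $2^{\Omega(s/\log s)}$. Even $\sqrt s$ heads need dimension $2^{\Omega(\sqrt s/\log^3s)}$.

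## 5 The Hard Example

All the lower bounds come from one family of subgraphs. A random walk on this family makes two edits per step and mixes very fast, yet almost all pairs of members are far apart.

**Proposition 5.** *Let $k,R\ge1$ be integers with $\rho=s/R\ge C_0$. There are an integer $t=O(R\log\rho)$, vectors $g_1,\dots,g_m\in\mathbb F_2^t$, and graphs $S_z\in\mathcal S_s$ for $z\in\mathbb F_2^t$, with all nodes within $k$ hops of the root, such that:*

1. *$\mathrm{ed}(S_z,S_{z+g_i})\le2$ for all $z$ and $i$.*
2. *$\big|\frac1m\sum_i(-1)^{\langle\xi,g_i\rangle}\big|\le\rho^{-1/3}$ for every nonzero $\xi\in\mathbb F_2^t$.*
3. *For each $z$, at most a fraction $\rho^{-R}$ of all $y$ satisfy $\mathrm{ed}(S_z,S_y)\le R$.*

*If $k\ge C_0\log s$, the graphs can be chosen with maximum degree at most $88$ and with roots pairwise separated by $k$ rounds of 1-WL.*

Each graph contains a parity circuit together with an input $b$, and its isomorphism class depends only on the output $Mb$. Flipping an input bit moves one edge. We choose $M$ so that such flips scramble the output. The gates are attached to an expander, which prevents a cheap edit from rearranging them.

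We let $G^\star$ be the disjoint union of the $S_z$, with their roots as the designated nodes.

## 6 Discussion

An extractor can separate a family of subgraphs perfectly while no low-dimensional head orders them by similarity. For edit distance, Theorems 1–3 determine the cost of doing so up to constants in the exponent, apart from a factor $s\log s$.

**Limitations.** The results are worst-case and asymptotic, and $C_0$ is large. Chen et al. (2022) do not fix a similarity measure, so edit distance is our choice. We bound attention weights, and a deep network might compare subgraphs in its feed-forward layers instead. The extractor of Theorem 2 shows what dimension suffices but is not efficient to compute. Theorem 4 is proved only on $G^\star$, and we have no matching upper bound for it.

**Future work.** The case $r=1$ remains open, as does the need for the factor $s\log s$ when $R$ is close to $s$. It would also be useful to know whether polynomially many heads of polynomial dimension can rank subgraphs within a constant factor.

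# Appendix

Section A lists the published results that we use. Section B constructs the hard example, and Section C proves Theorems 1–4.

## A Background Results

A *parity circuit* is a directed acyclic graph with designated inputs of in-degree zero and designated outputs of out-degree zero. Every node other than an input computes the sum over $\mathbb F_2$ of its in-neighbors. An entry of the computed matrix is the parity of the number of paths from an input to an output. Reversing all edges therefore transposes the matrix.

**Fact 1** (Spielman, 1996). There is $\delta_0>0$ such that, for every $t\ge2$, some injective linear map $\mathbb F_2^t\to\mathbb F_2^{m_0}$ with $m_0=O(t)$ sends every nonzero vector to one of weight at least $\delta_0m_0$. It has a parity circuit of in-degree at most two, size $O(t)$ and depth $O(\log t)$. (Intermediate values of $t$ are obtained by padding messages with zeros.)

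**Fact 2** (Hoover et al., 1984). A circuit with in-degree at most two, $N$ nodes and depth $D$ can be given out-degree at most two by inserting copy nodes. The result has $O(N)$ nodes and depth $O(D+\log N)$.

**Fact 3** (Selberg's theorem; see Lubotzky, 1994, Section 4.4). Let $p$ be an odd prime, $\Gamma=\mathrm{SL}_2(\mathbb F_p)$, $\theta_1=\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$ and $\theta_2=\left(\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right)$. There is an absolute $h_0>0$ such that, for every $X\subseteq\Gamma$ with $|X|\le|\Gamma|/2$, at least $h_0|X|$ pairs $(x,i)$ have exactly one of $x,\theta_ix$ in $X$. In particular, the Cayley graph has diameter $O(\log|\Gamma|)$.

**Fact 4** (Forster, 2002). Suppose that $N\ge D$ and that every $D$ of the vectors $b_1,\dots,b_N\in\mathbb R^D$ are linearly independent. Then, for some invertible $L$, the unit vectors $\hat b_i=Lb_i/\|Lb_i\|$ satisfy $\frac1N\sum_i\hat b_i\hat b_i^\top=I/D$.

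**Fact 5** (Johnson and Lindenstrauss, 1984, with polarization). For $N\ge2$ vectors of Euclidean norm at most $2$ and $0<\eta<1/2$, a linear map into dimension $O(\eta^{-2}\log N)$ preserves all inner products, including squared norms, up to additive error $\eta$.

## B Construction of the Hard Example

This section proves Proposition 5. Put $\varepsilon=\rho^{-1/3}$ and $t=\lceil(C_1+2)R\log\rho\rceil$. The constant $C_1\ge3$ is fixed in Section B.3 and depends only on $h_0$ and the degree bound $88$. The constant $C_0$ is chosen last.

### B.1 The Circuit

We amplify the code of Fact 1 by sampling parities, as in Naor and Naor (1993). Choose $L=O(\log(2/\varepsilon))$ with $(1-\delta_0)^L\le\varepsilon/2$, and let $m=\lceil8(t+2)/\varepsilon^2\rceil$. Form $m$ independent output bits, each a sum of $L$ independent terms. A term is zero with probability $1/2$, and otherwise is a uniformly chosen coordinate of the codeword.

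If the codeword has relative weight $\omega\ge\delta_0$, the expected sign of an output bit is $(1-\omega)^L\in[0,\varepsilon/2]$. By Hoeffding's inequality, the average sign exceeds $\varepsilon$ in absolute value with probability at most $2e^{-m\varepsilon^2/8}<2^{-t}$. Some choice therefore works for all nonzero messages.

Write the resulting map as $\xi\mapsto(\langle\xi,g_i\rangle)_{i\le m}$. This proves property 2. Since $\varepsilon<1$, the matrix $M$ with columns $g_i$ maps onto $\mathbb F_2^t$.

Compute the sums by binary trees, apply Fact 2, subdivide edges to remove parallel ones, and reverse all edges. This gives a parity circuit for $M$ with in-degrees and out-degrees at most two. Call its node set $W$, its inputs $u_1,\dots,u_m$ and its outputs $o_1,\dots,o_t$. Then

$$|W|=O(t+mL)=O(s\,\rho^{-1/3}\log^2\rho),$$

and the depth is $O(\log s)$. Let $\mathrm{val}_b(w)$ be the value of node $w$ on input $b\in\mathbb F_2^m$.

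Regard $W$ as a set of variables, and form a set $\mathcal E$ of constraints:

- For each $w\in W$, the constraint $e_w$ contains $w$ and its in-neighbors.
- For each $j\le t$, the constraint $f_j$ contains only $o_j$.

Each constraint has at most three variables, and each variable lies in at most three constraints. Define $A:\mathbb F_2^W\to\mathbb F_2^{\mathcal E}$ by $(A\sigma)_e=\sum_{w\in e}\sigma_w$. Let $\beta(b)\in\mathbb F_2^{\mathcal E}$ equal $b_i$ at $e_{u_i}$ and zero elsewhere.

In the system $A\sigma=\beta(b)$, the constraints $e_w$ force $\sigma=\mathrm{val}_b$. The constraints $f_j$ then say that $Mb=0$. By linearity,

$$\beta(b)+\beta(b')\in\operatorname{im}A\quad\Longleftrightarrow\quad Mb=Mb'.\tag{1}$$

### B.2 The Graphs

By Bertrand's postulate, choose $\Gamma$ as in Fact 3 with $|W|+|\mathcal E|\le|\Gamma|=O(|W|)$. Identify $W$ and $\mathcal E$ with disjoint subsets of $\Gamma$. The graph $G_b$ consists of the following parts.

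- There is an *anchor* $a_x$ for each $x\in\Gamma$. The root is $a_1$.
- For each $x\in\Gamma$ and $i\in\{1,2\}$, a path of length three runs from $a_x$ to $a_{\theta_ix}$. Its two inner nodes have types $\mathrm{out}_i$ and $\mathrm{in}_i$, in that order.
- For each $w\in W$, two *variable nodes* $(w,0)$ and $(w,1)$ are adjacent to $a_w$.
- For each $e\in\mathcal E$ and each $\tau\in\mathbb F_2^e$ with $\sum_{w\in e}\tau_w=\beta(b)_e$, a *constraint node* $(e,\tau)$ is adjacent to $a_e$ and to $(w,\tau_w)$ for all $w\in e$.

All degrees so far are at most $8$. There are eight types of nodes: the root, other anchors, four path types, variable nodes and constraint nodes. Number them $1,\dots,8$, and attach $10j$ leaves to every node of type $j$. Give the leaves type $0$. The type of a node is now $\lfloor\deg/10\rfloor$, and the maximum degree is at most $88$.

The graph is connected, has radius $O(\log s)$, and has $O(|W|)$ edges. For large $C_0$, it has at most $s/3$ edges, and $|\Gamma|,|\mathcal E|\le s$.

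If $Mb=Mb'$, then (1) gives $\sigma$ with $A\sigma=\beta(b)+\beta(b')$. The maps $(w,a)\mapsto(w,a+\sigma_w)$ and $(e,\tau)\mapsto(e,\tau+\sigma|_e)$ extend to an isomorphism $G_b\to G_{b'}$ that fixes all anchors. We may therefore define $S_z$ as the class of $G_b$ for any $b$ with $Mb=z$.

The constraint $e_{u_i}$ has a single node, which is adjacent to $(u_i,b_i)$. Flipping $b_i$ moves this one edge and adds $g_i$ to $Mb$. This proves property 1.

### B.3 Almost All Pairs Are Far

Fix $b$. Suppose that a bijection $\pi$ from the padded $G_{b'}$ to the padded $G_b$ has at most $R$ mismatched pairs. We do not assume that $\pi$ preserves the root.

Call a node of $G_{b'}$ *touched* if it belongs to a mismatched pair. There are at most $2R$ touched nodes. The neighborhood of an untouched node is mapped onto the neighborhood of its image, so its degree and type are preserved. Call $x\in\Gamma$ *clean* if all nodes within distance three of $a_x$ are untouched. Since degrees are bounded, all but $O(R)$ elements are clean.

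**The anchors move by a translation.** If $a_x$ is untouched, then $\pi(a_x)=a_y$ for some $y$, and we set $F(x)=x^{-1}y$. Otherwise, set $F(x)=*$.

If $x$ is clean, the path from $a_x$ to $a_{\theta_ix}$ is mapped to the unique path from $a_y$ through types $\mathrm{out}_i,\mathrm{in}_i$ to an anchor. That path ends at $a_{\theta_iy}$, so $F(\theta_ix)=F(x)$. Hence only $O(R)$ pairs $(x,i)$ have $F(x)\ne F(\theta_ix)$.

By Fact 3, the level sets of $F$ of size at most $|\Gamma|/2$ have total size $O(R)$. There is at most one larger level set, and $|F^{-1}(*)|\le2R$. So there is $h\in\Gamma$ with $F(x)=h$ for all but $O(R)$ elements $x$.

Call $x$ *good* if it is clean and $F(x)=h$. Call a constraint *intact* if it and all its variables are good. All but at most $C_1R$ constraints are intact, for an absolute constant $C_1\ge3$.

**The right-hand sides are nearly determined.** Let $w$ be a good variable. Its two nodes are mapped to variable nodes adjacent to $a_{wh}$. Thus $wh\in W$, and $\pi(w,a)=(wh,a+\sigma_w)$ for some bit $\sigma_w$. Set $\sigma_w=0$ for all other variables.

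Let $e$ be intact, and take any of its nodes $(e,\tau)$. The image is a constraint node adjacent to $a_{eh}$, so $eh\in\mathcal E$. The variable neighbors of the image are exactly the nodes $(wh,\tau_w+\sigma_w)$ with $w\in e$. Summing their second coordinates gives

$$\beta(b)_{eh}=\beta(b')_e+(A\sigma)_e.$$

Thus $\beta(b')+A\sigma$ differs in at most $C_1R$ coordinates from a vector that depends only on $b$ and $h$. That vector has entry $\beta(b)_{eh}$ if $eh\in\mathcal E$, and zero otherwise. By (1), the number of possible values of $Mb'$ is at most

$$|\Gamma|\sum_{i\le C_1R}\binom{s}{i}\le s\Big(\frac{\mathrm e\,s}{C_1R}\Big)^{C_1R}\le\rho^{(C_1+1)R}.$$

Here we used $C_1R\le s$ and $s=R\rho\le\rho^R$. Since $2^t\ge\rho^{(C_1+2)R}$, property 3 follows.

### B.4 Color Refinement and the Hop Radius

Run 1-WL on the disjoint union of all $G_b$. Call a node property *$j$-definable* if it is determined by the color after $j$ rounds. Such properties are closed under Boolean combinations. Having a neighbor with a $j$-definable property is $(j+1)$-definable.

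Types are $1$-definable, and so is being $a_1$. If being $a_x$ is $j$-definable, then being $a_{\theta_i^{\pm1}x}$ is $(j+3)$-definable, by following a typed path. After $O(\log s)$ rounds, colors therefore identify every anchor, and hence the variable or constraint to which each gadget node belongs.

Call $(w,\mathrm{val}_b(w))$ the *true node* of $w$ in $G_b$. A node of $w$ is true exactly when it is adjacent to a node of $e_w$ that is itself adjacent to the true nodes of all in-neighbors of $w$. By induction on circuit depth, being the true node of $w$ is $O(\log s)$-definable.

Finally, $(Mb)_j=0$ exactly when the node of $f_j$ is adjacent to the true node of $o_j$. That node is within $O(\log s)$ hops of the root. So the color of the root after $O(\log s)$ rounds determines $Mb$. This proves the proposition for $k\ge C_0\log s$.

For smaller $k$, add to each graph a new root adjacent to all its nodes. The result has radius one and at most $2s/3+1\le s$ edges. Properties 1 and 2 are unchanged. A root-preserving bijection between the new graphs restricts to a bijection between the padded old ones with no more mismatches, so Section B.3 still gives property 3. ∎

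## C Theoretical Analysis

### C.1 Proof of Theorem 1

Let $v_z$ be the root of $S_z$ in $G^\star$, so that $S_{G^\star}(v_z)=S_z$. Draw $z$ and $y'$ independently and uniformly from $\mathbb F_2^t$. Obtain $y$ from $z$ by adding $\lfloor r/2\rfloor$ independent uniform choices among the $g_i$.

Call a pair $(z,y)$ *near* if it has positive probability under this walk. Near pairs have edit distance at most $r$. Call a pair *far* if its edit distance exceeds $R$. Put

$$\lambda=\rho^{-r/9},\qquad\delta=\rho^{-R}\le\lambda.$$

For each $z$, the pair $(z,y')$ is far with probability at least $1-\delta$. We take $C_0\ge6^{45}$, so that $1/(6\lambda)\ge\rho^{r/10}$.

The characters of $\mathbb F_2^t$ form an orthonormal eigenbasis of the walk. By property 2 and $\lfloor r/2\rfloor\ge r/3$, every nontrivial eigenvalue has absolute value at most $\lambda$. Expanding in this basis and applying Cauchy–Schwarz gives, for all Euclidean vectors $a_z,b_y$,

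$$\big|\mathbb E\langle a_z,b_y\rangle-\mathbb E\langle a_z,b_{y'}\rangle\big|\le\lambda\max_z\|a_z\|\max_y\|b_y\|.\tag{2}$$

**Lemma 6.** *A real matrix indexed by $\mathbb F_2^t\times\mathbb F_2^t$ that is positive on near pairs and negative on far pairs has rank at least $1/(3\lambda)$.*

*Proof.* Let the rank be $D\le2^t$, and write the entries as $\langle a_z,b_y\rangle$ with vectors in $\mathbb R^D$. Every $a_z$ is nonzero, since every row contains a near pair. Perturb the $b_y$ into general position, keeping the prescribed strict signs.

Apply the map $L$ of Fact 4 to the $b_y$, apply $L^{-\top}$ to the $a_z$, and normalize all vectors. The new inner products $X(z,y)\in[-1,1]$ have the prescribed signs, and $\mathbb E\,X(z,y')^2=1/D$. In particular, $\mathbb E|X(z,y')|\ge1/D$.

The variable $X(z,y')$ is positive with probability at most $\delta$, so

$$\mathbb E\,X(z,y')=-\mathbb E|X(z,y')|+2\,\mathbb E\max\{X(z,y'),0\}\le-\frac1D+2\delta.$$

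On the other hand, $\mathbb E\,X(z,y)>0$. Inequality (2) gives $1/D\le\lambda+2\delta\le3\lambda$. ∎

**Part (a).** For each $z$, faithfulness provides a threshold strictly between the far logits and the near logits of $v_z$. Subtracting these thresholds from the logit matrix gives a matrix of rank at most $d+1$ to which Lemma 6 applies. Hence $d+1\ge1/(3\lambda)\ge2\rho^{r/10}$, and so $d\ge\rho^{r/10}$.

**Part (b).** Let $\Lambda$ be the norm. The difference $\ell(v_z,v_y)-\ell(v_z,v_{y'})$ is at least $\ln2$ when $(z,y')$ is far, and is always at least $-2\Lambda$. By (2),

$$(1-\delta)\ln2-2\delta\Lambda\le\lambda\Lambda.$$

Thus $\Lambda\ge1/(6\lambda)\ge\rho^{r/10}$.

**Part (c).** The kernel is an inner product of unit vectors, so its values are at most one. Let $\mu=\mathbb E\,\kappa(S_z,S_y)$. Strong faithfulness gives $\mathbb E\,\kappa(S_z,S_{y'})\le\mu/2+\delta$. By (2), $\mu\le\mu/2+\delta+\lambda$, so $\mu\le4\lambda\le\rho^{-r/10}$. Some near pair has kernel value at most $\mu$, and this value equals $\alpha(v_z,v_y)/\alpha(v_z,v_z)$.

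Only the nodes $v_z$ were used. The remaining assertions follow from Proposition 5. ∎

### C.2 Proof of Theorem 2

**Lemma 7.** *For $1\le r\le R\le2s$, there are maps $Q,K$ from $\mathcal S_s$ to nonnegative Euclidean vectors of norm at most one such that $\langle Q(S),K(S')\rangle$ is zero when $\mathrm{ed}(S,S')>R$ and is at least $\gamma=(R/(64s))^r$ when $\mathrm{ed}(S,S')\le r$. If $R\ge8r$, one can take $Q=K$.*

*Proof.* Below, $T$ ranges over isomorphism classes of rooted, possibly disconnected graphs, with isolated non-root nodes discarded. By definition, $\mathrm{ed}(S,S')\le r$ exactly when deleting $j$ edges from $S$ and $j'$ edges from $S'$ leaves a common graph $S_0$, for some $j+j'\le r$.

*Case $R\ge8r$.* Delete each edge of $S$ independently with probability $p=R/(8s)$. Let $\mu_S(T)$ be the probability that at most $R/2$ edges are deleted and the remainder is $T$. Put $Q(S)=K(S)=(\sqrt{\mu_S(T)})_T$.

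If the vectors of $S$ and $S'$ have a common nonzero coordinate, then $\mathrm{ed}(S,S')\le R$.

Now suppose that $\mathrm{ed}(S,S')\le r$, and take $S_0,j,j'$ as above. Let $\nu(T)$ be the probability that the same process on $S_0$ deletes at most $R/4$ edges and leaves $T$. The expected number of deletions is at most $R/8$, so $\sum_T\nu(T)\ge1/2$ by Markov's inequality. Since $R/4+r\le R/2$, we have $\mu_S\ge p^j\nu$ and $\mu_{S'}\ge p^{j'}\nu$. Therefore

$$\langle Q(S),K(S')\rangle\ge\tfrac12p^{r/2}\ge(p/2)^r\ge\gamma.$$

*Case $R<8r$.* Use coordinates $(T,j)$ with $0\le j\le r$. Let $Q(S)_{T,j}$ indicate that $T$ arises from $S$ by deleting exactly $j$ edges. Let $K(S')_{T,j}$ indicate that $T$ arises from $S'$ by deleting at most $r-j$ edges. The inner product is at least one if $\mathrm{ed}(S,S')\le r$, and is zero otherwise.

The squared norms are at most $N$ and $(r+1)N$, where $N=\sum_{j\le r}\binom sj\le(2\mathrm e s/r)^r$. Divide the vectors by the square roots of these bounds. Using $r+1\le2^r$ and $r>R/8$, every nonzero inner product is then at least

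$$\frac1{\sqrt{r+1}\,N}\ge\Big(\frac{R}{16\sqrt2\,\mathrm e\,s}\Big)^r\ge\gamma.\qquad∎$$

Apply Fact 5 with $\eta=\gamma/4$ to the at most $2|\mathcal S_s|$ vectors of Lemma 7. The resulting dimension is $O(\gamma^{-2}s\log s)$. Inner products at distance at most $r$ exceed those at distance above $R$ by at least $\gamma/2$. Multiplying the queries by $2/\gamma$ makes the logit gap at least $1>\ln2$. The norm is at most $(2/\gamma)(1+\gamma/4)\le3/\gamma$.

For the kernel, take the vectors from the first case of Lemma 7 and scale them to unit length. They are nonzero, and this scaling can only increase their inner products. ∎

### C.3 Proof of Theorem 3

**Lower bound.** Put $R=\lfloor s/C_0\rfloor$ and $r=\lfloor R/c\rfloor$. Then $2\le r\le R$ and $r\ge s/(4C_0c)$. A $c$-faithful head is $(r,R)$-faithful. Theorem 1 gives dimension at least $C_0^{r/10}=2^{\Omega(s/c)}$.

**Upper bound.** Let $I$ be the largest integer with $2^I<4s/c$. For $0\le i\le I$, put $r_i=2^i$ and $R_i=\lfloor c2^{i-1}\rfloor$, so that $r_i\le R_i\le2s$. Let $\kappa_i\in[0,1]$ and $\gamma_i$ be the inner product and the bound that Lemma 7 gives for $(r_i,R_i)$. Let $\kappa_{-1}$ be the indicator of isomorphism, with $\gamma_{-1}=1$ and $r_{-1}=R_{-1}=0$. Define

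$$w_{-1}=1,\qquad w_{i+1}=w_i\gamma_i/4,\qquad\kappa=\sum_{i=-1}^Iw_i\kappa_i.$$

Taking direct sums, $\kappa$ is an inner product of vectors of squared norm at most $4/3$.

Suppose that $\mathrm{ed}(S,S'')>cx$, where $x=\mathrm{ed}(S,S')$. If $x=0$, take $i=-1$. Otherwise, take $i$ with $2^{i-1}<x\le2^i$. Then $i\le I$, because $cx<2s$.

In both cases, $x\le r_i$, and $\mathrm{ed}(S,S'')>R_j$ for all $j\le i$. Hence

$$\kappa(S,S')\ge w_i\gamma_i=4w_{i+1},\qquad\kappa(S,S'')\le\sum_{j>i}w_j\le\tfrac43w_{i+1}.$$

The gap is at least $2w_{I+1}$. Fact 5 with $\eta=w_{I+1}/2$ therefore gives a $c$-faithful local head of dimension $O(w_{I+1}^{-2}s\log s)$. Finally, $R_i\ge c2^{i-2}$, so

$$\log\frac1{w_{I+1}}\le2(I+2)+\sum_{i=0}^I2^i\log\frac{256s}{c\,2^i}=O(s/c).\qquad∎$$

### C.4 Proof of Theorem 4

We replace the exponential by a rational function of low degree, and then apply Lemma 6.

**The rational function.** Put $T=\ln(8H)>2$, $\nu=\lceil T^2\rceil$ and $I=\lceil\log(2B)\rceil$. Let $a=4\nu\sum_{i=0}^I2^{-i}$ and $a_i=2^ia$, so that $\sum_i4\nu/a_i=1$. Note that $a_I\ge2aB\ge4B+\ln H+1$. Define

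$$U(x)=\prod_{i=0}^I(a_i+x)^{2\nu},\qquad\psi(x)=\frac{U(x)}{U(-x)}\ge0.$$

The degree of $U$ is $D=O(\log^2(2H)\log(2B))$. Away from the points $\pm a_i$, we have $\psi(-x)=1/\psi(x)$. Three estimates hold.

- For $0\le x<a$, we have $\ln\psi(x)=4\nu\sum_i\operatorname{artanh}(x/a_i)\ge x$.
- For $0\le x\le T$, the bound $\operatorname{artanh}u\le u+2u^3$ on $[0,1/2]$ gives $\ln\psi(x)\le x+2T^3/a^2\le x+1/16$.
- For $a\le x\le a_I$, some $a_i$ satisfies $a_i\le x\le2a_i$. Its factor in $\psi$ is at least $9^\nu$, and all other factors are at least one. So $\psi(x)\ge9^\nu\ge8H$ away from the poles.

Together with $\psi(-a_i)=0$, these give

$$\psi(x)\le e^x+\frac1{8H}\quad\text{for }-a_I\le x\le0,\tag{3}$$

$$\psi(x)\ge0.9\min\{e^x,2\}\quad\text{for }-T\le x\le a_I,\ x\notin\{a_0,\dots,a_I\}.\tag{4}$$

**Reduction to one matrix.** Let $\alpha_1,\dots,\alpha_H$ be the weights of the heads. For each $z$, let $M_z$ be the largest average weight that $v_z$ gives to a root $v_y$ with $(z,y)$ far. Choose $\tau_z\in[M_z,1.01M_z]$, and put

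$$x_j(z,y)=\ln\frac{\alpha_j(v_z,v_y)}{H\tau_z}.$$

There are finitely many of these numbers, so we can choose the $\tau_z$ such that none of them equals any $a_i$.

The matrix $x_j$ is a logit matrix plus a term that depends only on the row. Its rank is thus at most $d+1$. If $G^\star$ has $n$ nodes, all weights lie in $[e^{-2B}/n,\,e^{2B}/n]$. Hence $|x_j|\le4B+\ln H+1\le a_I$.

On a far pair, $\sum_je^{x_j}\le1$. Every $x_j$ is then nonpositive, and (3) gives $\sum_j\psi(x_j)\le9/8$.

On a near pair, $\sum_je^{x_j}\ge2/1.01>1.98$. The terms with $x_j<-T$ contribute at most $1/8$ to this sum. So (4) gives $\sum_j\psi(x_j)\ge0.9\,(1.98-1/8)>3/2$.

Since $U(-x_j)>0$, the matrix with entries

$$\Big(\sum_{j=1}^H\psi(x_j)-\frac32\Big)\prod_{j=1}^HU(-x_j)$$

is positive on near pairs and negative on far pairs. It is a sum of $H+1$ entrywise products, each consisting of one polynomial of degree $D$ in each $x_j$. Rank is submultiplicative under entrywise products. Each such polynomial therefore has rank at most $\sum_{i\le D}(d+1)^i\le(d+2)^D$. Lemma 6 yields

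$$(H+1)(d+2)^{DH}\ge\frac1{3\lambda}\ge\rho^{r/10}.$$

Taking logarithms proves the theorem. ∎
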